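\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[numbers]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{lemma*}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\LR}{\mathrm{LR}}
\newcommand{\tf}{\mathfrak{f}}
\newcommand{\tg}{\mathfrak{g}}
\newcommand{\tu}{\mathfrak{u}}
\newcommand{\tm}{\mathfrak{m}}

\begin{document}

\title{A short proof of posterior consistency for likelihood ratio ordered distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article gives a short proof of the posterior consistency theorem of Jauch, Barrientos, Pe\~na and Matteson for two densities with a monotone ratio. Their prior models the larger density as a Dirichlet process mixture of Gaussians and the smaller as a mixture of its truncations. On a suitable open set of parameters, both densities lie above a fixed Gaussian curve. There, Fatou's lemma converts $L_1$ approximation into the Kullback--Leibler approximation required by Schwartz's theorem. No earlier result on Kullback--Leibler support is used. The argument also proves more: consistency holds whenever the two true densities have finite variance and finite entropy. Their ratio may be unbounded or constant, and nothing is assumed about the distribution of the truncation point. We include short proofs of the mixture representations and of the large support theorem.
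\end{abstract}

\section{Introduction} \label{sec:intro}

A distribution $F$ precedes a distribution $G$ in the likelihood ratio order when the ratio $f/g$ of their densities is non-increasing \citep{Shaked2007}. The order arises in two-sample problems. If $f$ and $g$ describe a biomarker among healthy and diseased subjects, it says that the probability of disease never falls as the biomarker rises \citep{Yu2017, Westling2023}.

\citet{Jauch2021} characterized the order by writing $f$ as a mixture of $g$ and its truncations. They placed Dirichlet process mixture priors on $g$ and on the density $u$ of the truncation point, and showed that the induced prior for $(f,g)$ has full support. These results lead up to their Theorem 3.2, which states that the posterior distribution is consistent. The purpose of this article is to give a simpler proof of that theorem. We prove the representation and support theorems along the way, so that no result of \citep{Jauch2021} is assumed.

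By Schwartz's theorem \citep{Schwartz1965}, the task is to show that the Kullback--Leibler divergences from the true densities to $f$ and $g$ are simultaneously small with positive prior probability. The original proof, which is the only one we know of, applies the chain rule to the latent truncation point. The divergence for $f$ is thereby bounded by divergences for the mixture weight, for $g$, for $u$, and for the truncations of $g$. Theorem 3.2 of \citet{Tokdar2006} is invoked once for $g$ and once for $u$. The truncations are then handled by reworking the proofs of \citet{Tokdar2006} and \citet{Ghosal1999}, with separate estimates for the normalizing constants, the tails and a central interval.

We do not decompose the divergence for $f$. The mixture representation gives $f \geq \theta g$, where $\theta$ is the weight of the untruncated component, so a Gaussian lower bound for $g$ is also one for $f$. Among densities with a common Gaussian lower bound, the divergence is upper semicontinuous in $L_1$, by Fatou's lemma. It then suffices to perturb the true pair slightly so that it has such a bound, and to approximate the perturbed pair in $L_1$. Besides textbook facts on integration and weak convergence, we use only Schwartz's theorem and the full weak support of the Dirichlet process. The original proof relies on both as well.

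Several ingredients have precedents. The reduction to Schwartz's theorem, and the idea of deducing large support from continuity of the mixture map, are taken from \citep{Jauch2021}. Bounding a mixture from below on a weak neighborhood of its mixing measure is how tails are treated by \citet[Lemma 3.1]{Tokdar2006} and \citet[Lemma 3]{Wu2008}. We use that bound on the whole line, which makes their equicontinuity step unnecessary. Adding a Gaussian component of small weight to control a log-likelihood ratio is also a known device \citep{Norets2010}. Recently, \citet[Theorem 4.2]{Nguyen2026} used it to approximate a single continuous positive density by finite Gaussian mixtures, under the same integrability condition as ours. What we add is a perturbation that respects the order constraint, and the observation that one semicontinuity argument then handles both densities.

Section \ref{sec:mix} states the mixture representations and Section \ref{sec:dens} the support and consistency theorems. Complete proofs are in the supplementary material that follows the references.

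\section{The mixture representations} \label{sec:mix}

\subsection{Overview}

We treat discrete and absolutely continuous distributions together. The argument is the classical one behind the representation of monotone densities as mixtures of uniforms \citep{Khintchine1938, Williamson1956}: a monotone function is a constant plus the tail of a measure. We claim no novelty for it. Related characterizations of the order, in terms of ordinal dominance and receiver operating characteristic curves, are given by \citet{Westling2023} and \citet{Duembgen2022}.

\subsection{Discrete and absolutely continuous distributions}

Let $I \subset \R$ be either an open interval with Lebesgue measure, or a discrete set with counting measure. Here ``discrete'' means that $I$ has at least two points, and finitely many in each bounded interval. Let $I^\circ$ be $I$ with its largest element, if there is one, removed. Take densities $f$ and $g$ on $I$ with $g>0$, and put
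\[
r = f/g, \qquad g^s(x) = g(x)\,\mathbf{1}\{x \leq s\}/G(s).
\]
A capital letter denotes both a distribution and its distribution function.

When $r$ is non-increasing and left-continuous, $-dr$ denotes the measure on $I^\circ$ that gives mass $r(x)-r(y)$ to $[x,y)$ for $x<y$ in $I$. On a discrete set every function is left-continuous, and $-dr$ puts mass $r(x_j)-r(x_{j+1})$ at $x_j$, where $x_{j+1}$ is the next point of $I$.

\begin{theorem}[Mixture representation] \label{thm:mix}
The function $r$ is non-increasing and left-continuous exactly when
\begin{equation} \label{eq:mix}
f(x) = \theta g(x) + (1-\theta)\int g^s(x)\, U(ds), \quad x \in I,
\end{equation}
for some $\theta \in [0,1]$ and some distribution $U$ on $I^\circ$. Necessarily $\theta = \inf_I r$. When $\theta<1$, there is only one such $U$, and it satisfies
\begin{equation} \label{eq:U}
(1-\theta)\,U(ds) = G(s)\,(-dr)(ds), \qquad (1-\theta)\,U(x-) = F(x) - G(x)r(x), \quad x \in I.
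\end{equation}
If $I$ is an interval and \eqref{eq:mix} holds, then $U$ can be taken absolutely continuous if and only if $r$ is absolutely continuous on compact subintervals of $I$.
\end{theorem}

Finite $I$ gives Theorem 2.1 of \citep{Jauch2021}, an interval gives their Theorem 2.3, and $I=\{0,1,\ldots\}$ gives their result for counts. Their representations of $g$ as a mixture of truncations of $f$, for $f>0$, follow on applying Theorem \ref{thm:mix} to the pair $g(-x)$, $f(-x)$ on $-I$.

\section{The density estimation problem} \label{sec:dens}

\subsection{Overview}

From now on $I=\R$. Let $\LR(\R)$ be the set of pairs of densities $(f,g)$ with $g>0$ and $f/g$ non-increasing and left-continuous. Left continuity is only a normalization, since it can be arranged by changing $f$ at countably many points. The class $\LR_{\mathrm{mix}}(\R)$ studied in \citep{Jauch2021} consists of those pairs in $\LR(\R)$ whose ratio is locally absolutely continuous. We recall the prior, and then state the support and consistency theorems on the larger class.

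\subsection{The Dirichlet process mixture prior}

Write $T(g,U,\theta)$ for the density on the right side of \eqref{eq:mix}. Let $\phi_{\mu,\sigma^2}$ be the $\mathrm{Normal}(\mu,\sigma^2)$ density, and let $\mathcal{P}$ be the space of probability measures on $\R\times(0,\infty)$ with the weak topology. For $P\in\mathcal{P}$, set $\phi_P = \int \phi_{\mu,\sigma^2}\,P(d\mu,d\sigma^2)$. A parameter $\xi=(P_1,P_2,\theta)$ in the metrizable space $\Xi = \mathcal{P}\times\mathcal{P}\times[0,1]$ determines a pair $\Psi(\xi) = (f,g)$ through
\[
g = \phi_{P_1}, \qquad U(ds) = \phi_{P_2}(s)\,ds, \qquad f = T(g,U,\theta).
\]
Up to changes on a null set, this pair lies in $\LR_{\mathrm{mix}}(\R)$. Under the prior $\Pi$ of \citep{Jauch2021}, the measures $P_1$ and $P_2$ are Dirichlet processes, and the following conditions hold.
\begin{itemize}
\item[A1.] The three coordinates of $\xi$ are independent.
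\item[A2.] Each of the two base measures has support $\R\times(0,\infty)$.
\item[A3.] The law of $\theta$ has support $[0,1]$.
\end{itemize}
The weak support of a Dirichlet process consists of all probability measures concentrated on the support of its base measure; see \citet{Ferguson1973} and \citet[Theorem 4.15]{Ghosal2017}. Hence A1--A3 imply
\begin{equation} \label{eq:full}
\Pi(W)>0 \quad \text{for every nonempty open set } W \subset \Xi.
\end{equation}
This is the only property of $\Pi$ that we use.

\subsection{Large support}

Distances between pairs are measured by $d_1\{(f,g),(\tf,\tg)\} = \|f-\tf\|_1+\|g-\tg\|_1$. The next result contains Theorem 3.1 of \citep{Jauch2021}.

\begin{theorem} \label{thm:support}
Under A1--A3, every open $d_1$-ball centered at a pair in $\LR(\R)$ has positive prior probability.
\end{theorem}

The reason is that $\Psi$ is continuous and its range is dense. We obtain continuity from Scheff\'e's argument, which needs only pointwise limits.

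\subsection{Posterior consistency}

We use the sampling model of \citep{Jauch2021}. Fix $q\in(0,1)$, and associate with a pair $(f,g)$ the density $m$ on $\R\times\{0,1\}$ given by
\[
m(z,0) = (1-q)f(z), \qquad m(z,1) = q\,g(z).
\]
The observations $(Z_i,D_i)$ are independent draws from the density $\tm$ associated with the true pair $(\tf,\tg)$. The posterior is \emph{strongly consistent at $\tm$ in the weak topology} if, with probability one, the posterior mass of each weak neighborhood of $\tm$ tends to one. Consistency at $(\tf,\tg)$, in the topology induced by $(f,g)\mapsto m$, is the same statement.

Let $\KL(p,h)=\int p\log(p/h)$. Schwartz's theorem (\citep{Schwartz1965}; see \citep[Section 6.4]{Ghosal2017}) says that, for independent observations from $\tm$, this form of consistency follows from
\begin{equation} \label{eq:KL}
\Pi\{\KL(\tm,m)<\epsilon\}>0 \quad \text{for every } \epsilon>0.
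\end{equation}
Our main result verifies \eqref{eq:KL}. We write $\log_+ t = \max(\log t,0)$.

\begin{theorem} \label{thm:consistency}
Assume A1--A3. Let $(\tf,\tg)\in\LR(\R)$, and suppose that
\begin{equation} \label{eq:C}
\int p(x)\left\{x^2+\log_+p(x)\right\}dx<\infty
\end{equation}
for $p=\tf$ and for $p=\tg$. Then \eqref{eq:KL} holds, and the posterior is strongly consistent at $\tm$ in the weak topology.
\end{theorem}

Theorem \ref{thm:consistency} contains Theorem 3.2 of \citep{Jauch2021}. That theorem draws the same conclusion from A1--A3 and six further conditions. The first two are that (B1) $(\tf,\tg)\in\LR_{\mathrm{mix}}(\R)$ with $\inf \tf/\tg<1$, and (B2) $\tf/\tg$ is bounded. The other four apply both to $p=\tg$ and to the true density $p=\tu$ of the truncation point. They require that $p$ (B3) is continuous, positive and bounded, (B4) has finite entropy, (B5) has a finite absolute moment of some order above two, and (B6) satisfies $\int p(x)\log\{p(x)/\inf_{|t-x|\leq1}p(t)\}\,dx<\infty$.

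By B3 and B5, $\tg$ is bounded and has a finite second moment. By B2, the same is true of $\tf$. Thus \eqref{eq:C} holds for both densities, and Theorem \ref{thm:consistency} applies. Conditions B4 and B6, and all conditions on $\tu$, are not needed.

\begin{example}
Take $\tf=\phi_{-1,1}$ and $\tg=\phi_{1,1}$, as in Example 2.3 of \citep{Jauch2021}. The ratio $e^{-2x}$ is unbounded, so B2 fails, but Theorem \ref{thm:consistency} applies. It also applies when $\tf=\tg$ is a positive density satisfying \eqref{eq:C}. This is the null hypothesis of the two-sample problem, which B1 excludes.
\end{example}

The proof has three steps. We first construct an ordered pair $(f_*,g_*)$ that nearly dominates $(\tf,\tg)$ pointwise, such that $g_*$ has a Gaussian component and $f_*/g_*$ is bounded away from zero. We then approximate this pair from inside an open subset of $\Xi$ on which $f$ and $g$ have a common Gaussian lower bound. Finally, Fatou's lemma shows that the part of this subset where $\KL(\tm,m)<\epsilon$ is open and nonempty, so \eqref{eq:full} applies.

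\section{Connections to other statistical problems}

Taking $\tf=\tg$ gives a result on ordinary density estimation. Every positive density satisfying \eqref{eq:C} lies in the Kullback--Leibler support of a Gaussian location-scale mixture prior whose mixing measure has full weak support. This is the conclusion of Theorem 3.2 of \citet{Tokdar2006}. A main input of the original proof is therefore a consequence of the present one.

Since only \eqref{eq:full} is used, the Dirichlet processes may be replaced by any fully supported prior on $\Xi$, including one with dependent coordinates. A stick-breaking prior truncated at a fixed level does not satisfy \eqref{eq:full} and is not covered. As in \citep{Jauch2021}, the conclusion concerns the weak topology. We do not address consistency in $L_1$ or rates of contraction.

\clearpage

\begin{center}
{\huge \textbf{Supplementary material}}
\end{center}
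\appendix

\section*{Proof of Theorem \ref{thm:mix}}

After division by $g(x)$, equation \eqref{eq:mix} reads
\begin{equation} \label{eq:tail}
r(x) = \theta+\nu[x,\infty), \qquad \text{where } \nu(ds) = (1-\theta)\,\frac{U(ds)}{G(s)}.
\end{equation}

\subsection*{The backward direction}

The tail $\nu[x,\infty)$ is at most $1/G(x)$, so it is finite on $I$. It is therefore non-increasing and left-continuous in $x$, and so is $r$.

\subsection*{The forward direction}

Put $\theta=\inf_I r\geq0$ and $\nu=-dr$, so that $r(x)=\theta+\nu[x,\infty)$. Integrating against $G$ and using Tonelli's theorem gives
\[
1=\theta+\int G(s)\,\nu(ds).
\]
Hence $\theta\leq1$, and $G(s)\,\nu(ds)=(1-\theta)\,U(ds)$ for a distribution $U$ on $I^\circ$, which is arbitrary if $\theta=1$. Since $G>0$ on $I$, this is \eqref{eq:tail}.

\subsection*{Uniqueness and absolute continuity}

In any representation \eqref{eq:tail}, the measure $\nu$ has finite tails and is carried by $I^\circ$, so $\inf_{x\in I}\nu[x,\infty)=0$. Thus $\theta=\inf_I r$. Subtracting two values of \eqref{eq:tail} gives $\nu=-dr$. This is the first identity in \eqref{eq:U}, and it determines $U$ when $\theta<1$. The second follows from Tonelli's theorem:
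\[
F(x)-G(x)r(x)=\int_{t\leq x}\nu[t,x)\,G(dt)=\int_{s<x}G(s)\,\nu(ds)=(1-\theta)\,U(x-).
\]
On an interval, $r$ is locally absolutely continuous exactly when $\nu=-dr$ has a Lebesgue density. The last assertion follows because $\nu$ and $(1-\theta)U$ have the same null sets. \qed

\section*{Proof of Theorem \ref{thm:support}}

\begin{lemma*}[Continuity]
\leavevmode
\begin{itemize}
\item[(a)] If $P_k\to P$ in $\mathcal{P}$, then $\phi_{P_k}\to\phi_P$ in $L_1$.
\item[(b)] Let $g_k$ and $g$ be positive densities. If $g_k\to g$ in $L_1$, $U_k\to U$ weakly and $\theta_k\to\theta$, then $T(g_k,U_k,\theta_k)\to T(g,U,\theta)$ in $L_1$.
\end{itemize}
In particular, $\Psi$ is continuous with respect to $d_1$.
\end{lemma*}

\begin{proof}
Recall Scheff\'e's argument: if densities satisfy $\liminf p_k\geq p$ almost everywhere, then $\|p_k-p\|_1=2\int(p-p_k)_+\to0$ by dominated convergence.

(a) For each $x$, the function $(\mu,\sigma^2)\mapsto\phi_{\mu,\sigma^2}(x)$ is continuous and non-negative. The portmanteau theorem gives $\liminf\phi_{P_k}(x)\geq\phi_P(x)$, and Scheff\'e's argument applies.

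(b) Fix a point $x$ that is not an atom of $U$. We have $G_k\to G$ uniformly and $G\geq G(x)>0$ on $[x,\infty)$, so $1/G_k\to1/G$ uniformly on $[x,\infty)$. Moreover, $\mathbf{1}_{[x,\infty)}/G$ is bounded and continuous $U$-almost everywhere. Therefore
\[
r_k(x):=\theta_k+(1-\theta_k)\int_{[x,\infty)}\frac{dU_k}{G_k}\;\longrightarrow\;\theta+(1-\theta)\int_{[x,\infty)}\frac{dU}{G}=:r(x).
\]
The densities in question are $r_kg_k$ and $rg$. Every subsequence has a further subsequence along which $g_k\to g$ almost everywhere. Along it, $r_kg_k\to rg$ almost everywhere, and hence in $L_1$. So the whole sequence converges in $L_1$.
\end{proof}

For a distribution $H$ on $\R$ and $\tau>0$, let $H\otimes\delta_\tau\in\mathcal{P}$ be the measure under which $\mu\sim H$ and $\sigma^2=\tau$. Then $\phi_{H\otimes\delta_\tau}$ is the convolution of $H$ with $\phi_{0,\tau}$. As $\tau\downarrow0$, this convolution converges weakly to $H$. If $H$ has a density, it converges to that density in $L_1$.

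Now let $(f,g)\in\LR(\R)$, and write $f=T(g,U,\theta)$ by Theorem \ref{thm:mix}. Part (b) of the lemma gives $\Psi(G\otimes\delta_\tau,\,U\otimes\delta_\tau,\,\theta)\to(f,g)$ as $\tau\downarrow0$. The preimage under $\Psi$ of an open ball around $(f,g)$ is thus nonempty and open, and \eqref{eq:full} applies. \qed

\section*{Proof of Theorem \ref{thm:consistency}}

For $c>0$, let $\Delta_c$ be the set of densities $h$ with $h(x)\geq ce^{-x^2}$ almost everywhere. This set is closed in $L_1$.

\begin{lemma*}[Semicontinuity]
Let $p$ be a density satisfying \eqref{eq:C}. If $h_k\in\Delta_c$ and $h_k\to h$ in $L_1$, then $\limsup\KL(p,h_k)\leq\KL(p,h)$.
\end{lemma*}

\begin{proof}
Pass to a subsequence that attains the upper limit and along which $h_k\to h$ almost everywhere. The functions $\log(p/h_k)$ are bounded above by $\log_+p(x)+x^2-\log c$, which is integrable against $p$. The claim is then the reverse Fatou lemma.
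\end{proof}

Fix $\epsilon>0$, and choose $\eta\in(0,1)$ with $\log(1+2\eta)<\epsilon$. By the definition of $m$,
\begin{equation} \label{eq:split}
\KL(\tm,m)=(1-q)\,\KL(\tf,f)+q\,\KL(\tg,g).
\end{equation}

\subsection*{Perturbing the true pair}

The map $t\mapsto(t+\eta)/(1+\eta t)$ is continuous and increasing from $[0,\infty)$ into $[\eta,1/\eta]$. Applying it to $\tf/\tg$ shows that
\[
\rho=\frac{\tf+\eta\tg}{\tg+\eta\tf}
\]
is non-increasing and left-continuous, with $\eta\leq\rho\leq1/\eta$. Define densities $f_*$ and $g_*$ by
\[
f_*\propto\tf+\eta\tg+\eta^2\rho\,\phi_{0,2}, \qquad g_*\propto\tg+\eta\tf+\eta^2\phi_{0,2}.
\]
Each right side has integral at most $1+2\eta$. Hence $\tf\leq(1+2\eta)f_*$ and $\tg\leq(1+2\eta)g_*$, and the associated joint density $m_*$ satisfies
\begin{equation} \label{eq:close}
\KL(\tm,m_*)\leq\log(1+2\eta)<\epsilon.
\end{equation}
The ratio $f_*/g_*$ is a positive multiple of $\rho$. By Theorem \ref{thm:mix} and the definition of $g_*$, we can therefore write
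\[
f_*=T(g_*,U_*,\theta_*), \qquad g_*=(1-w)h+w\,\phi_{0,2}, \qquad \text{with } \theta_*>0 \text{ and } w>0.
\]
Here $h=(\tg+\eta\tf)/(1+\eta)$ is a density, with distribution $H$, and $w=\eta^2/(1+\eta+\eta^2)$.

\subsection*{A lower bound on an open set}

Let $B=(-1,1)\times(1,3)$ and
\[
O=\left\{(P_1,P_2,\theta)\in\Xi : P_1(B)>w/2,\ \theta>\theta_*/2\right\}.
\]
Since $B$ is open, so is $O$, by the portmanteau theorem. For $(\mu,\sigma^2)\in B$ we have $\phi_{\mu,\sigma^2}(x)\geq(6\pi)^{-1/2}e^{-x^2-1}\geq e^{-x^2}/12$. Every pair $(f,g)=\Psi(\xi)$ thus satisfies
\[
g(x)\geq P_1(B)\,e^{-x^2}/12, \qquad f(x)\geq\theta g(x).
\]
So both $f$ and $g$ lie in $\Delta_c$ whenever $\xi\in O$, where $c=w\theta_*/48$.

The set $O$ contains the parameters
\[
\xi_k=\left((1-w)\,H\otimes\delta_{1/k}+w\,\delta_{(0,2)},\ \ U_*\otimes\delta_{1/k},\ \ \theta_*\right), \qquad k\geq1.
\]
The Gaussian mixture defined by the first coordinate tends to $g_*$ in $L_1$, and the one defined by the second tends to $U_*$ weakly. Part (b) of the continuity lemma gives $\Psi(\xi_k)\to(f_*,g_*)$.

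\subsection*{The Kullback--Leibler property}

Consider $W=\{\xi\in O:\KL(\tm,m)<\epsilon\}$. By \eqref{eq:split}, the continuity of $\Psi$ and the semicontinuity lemma, the function $\xi\mapsto\KL(\tm,m)$ is upper semicontinuous on $O$. Hence $W$ is open. If $m_k$ is the joint density at $\xi_k$, the semicontinuity lemma and \eqref{eq:close} give
\[
\limsup_{k\to\infty}\KL(\tm,m_k)\leq\KL(\tm,m_*)<\epsilon.
\]
Hence $W$ is nonempty, and $\Pi(W)>0$ by \eqref{eq:full}. This proves \eqref{eq:KL}, and Schwartz's theorem gives consistency. \qed

\end{document}
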